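# A SHORT PROOF OF THE OPTIMALITY OF DOUBLE-BRACKET FLOWS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Bloch and Iserles that, for matrices with distinct eigenvalues, the stable fixed point of a double-bracket flow is isospectrally optimal in the Schatten $p$-norm, strongly for $1<p\le\infty$ and weakly for $p=1$. The proof is a single induction on the dimension, using only the spectral theorem, dimension counting and convexity on the real line.

2020 Mathematics Subject Classification: 15A42, 15A60, 34D23.

**1. Introduction.** Brockett [3] and Chu and Driessel [4] showed that a symmetric matrix can be diagonalized, and its eigenvalues sorted, by following the *double-bracket flow*

$$Y'=[[N,Y],Y],\qquad Y(0)=Y_0\in\operatorname{Sym}(n).\tag{1.1}$$

Here $\operatorname{Sym}(n)$ is the space of real symmetric $n\times n$ matrices, $n\ge2$, and $N\in\operatorname{Sym}(n)$ is fixed. We assume that each of $N$ and $Y_0$ has distinct eigenvalues. After an orthogonal change of basis, $N=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1>\dots>\lambda_n$.

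The flow stays on the manifold $\mathcal M$ of symmetric matrices with the same eigenvalues $d_1>\dots>d_n$ as $Y_0$. Its fixed points are the diagonal members of $\mathcal M$, and the stable one is [3]

$$\hat Y=\operatorname{diag}(d_1,\dots,d_n).\tag{1.2}$$

Bloch and Iserles [2] asked for which norms

$$\|\hat Y-N\|\le\|X-N\|,\qquad X\in\mathcal M.\tag{1.3}$$

We need two of their notions.

(1) *Isospectral optimality.* For all $N$ and $Y_0$, (1.3) holds for $X$ near $\hat Y$. Optimality is *strong* if the inequality is always strict for nearby $X\ne\hat Y$, except possibly on a submanifold of lower dimension. It is *weak* if, for some $N$ and $Y_0$, equality holds on a whole neighbourhood of $\hat Y$ in $\mathcal M$.

(2) *Global optimality.* For all $N$ and $Y_0$, (1.3) holds throughout $\mathcal M$.

Their main result [2, Theorem 2.2] is that the Schatten $p$-norm is strongly isospectrally optimal for $1<p\le\infty$ and weakly so for $p=1$. They obtain it by expanding the eigenvalues of $X-N$ to second order. Inequality (1.3) also follows from classical theorems of Lidskii [10] and Mirsky [13], for which Li and Mathias [9] gave a very short proof. Strong optimality requires, in addition, control of the cases of equality. For Lidskii's theorem these were determined by Massey, Ruiz and Stojanoff [12].

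Our proof uses none of these results. We find the smallest difference between corresponding eigenvalues and remove it by passing to a hyperplane, chosen so that none of the other differences decreases. A convex function, tilted to have its minimum at the removed difference, is monotone on those that remain. Induction then gives the inequality and its equality case together. The normal to the same hyperplane settles $p=\infty$.

Section 2 contains the whole proof, which gives global optimality as well. Section 3 comments on other norms, and Section 4 compares the argument with earlier ones.

**2. Schatten $p$-norms.** If $E\in\operatorname{Sym}(n)$ has eigenvalues $\theta_1,\dots,\theta_n$, then $\operatorname{tr}f(E)=\sum_k f(\theta_k)$, and the Schatten norms are given by

$$\|E\|_p^p=\sum_k|\theta_k|^p\quad(1\le p<\infty),\qquad \|E\|_\infty=\max_k|\theta_k|.$$

Let $A,B\in\operatorname{Sym}(n)$ be arbitrary, with eigenvalues $\alpha_1\ge\dots\ge\alpha_n$ and $\beta_1\ge\dots\ge\beta_n$ and corresponding orthonormal eigenbases $(a_k)$ and $(b_k)$. Put $E=A-B$ and $\eta_k=\alpha_k-\beta_k$. Choose an index $r$ for which $\eta_r$ is *smallest*, and a unit vector $v$ orthogonal to the $n-1$ vectors

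$$a_1,\dots,a_{r-1},\ b_{r+1},\dots,b_n.$$

Since $v$ lies in both $\operatorname{span}(a_r,\dots,a_n)$ and $\operatorname{span}(b_1,\dots,b_r)$, we have $v^\top Av\le\alpha_r$ and $v^\top Bv\ge\beta_r$. Hence

$$v^\top Ev\le\eta_r,\quad\text{with equality only if } Av=\alpha_rv \text{ and } Bv=\beta_rv.\tag{2.1}$$

Let $\tilde A$, $\tilde B$ and $\tilde E=\tilde A-\tilde B$ be the compressions to $v^\perp$, that is, the symmetric operators obtained by restricting the quadratic forms. List the eigenvalues $\tilde\alpha_k$ of $\tilde A$ and $\tilde\beta_k$ of $\tilde B$ in nonincreasing order, using the labels $k\in\{1,\dots,n\}\setminus\{r\}$. Then

$$\tilde\eta_k:=\tilde\alpha_k-\tilde\beta_k\ \ge\ \eta_k\ \ge\ \eta_r,\qquad k\ne r.\tag{2.2}$$

To see this, consider $\operatorname{span}(a_1,\dots,a_k)$ and the span of the eigenvectors of $\tilde A$ with labels $\ge k$. If $k>r$, their dimensions add up to $n+1$. If $k<r$, they add up to $n$ and both spaces lie in $v^\perp$. In either case the spaces share a unit vector $w$, so $\alpha_k\le w^\top Aw\le\tilde\alpha_k$. The same argument for $-B$, with the labels reversed, gives $\tilde\beta_k\le\beta_k$.

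**THEOREM 2.1** (cf. [10, 12]). *For all $A,B\in\operatorname{Sym}(n)$ and every convex $f:\mathbb R\to\mathbb R$,*

$$\operatorname{tr}f(A-B)\ge\sum_{k=1}^n f(\alpha_k-\beta_k).\tag{2.3}$$

*If $f$ is strictly convex and equality holds, there is an orthonormal basis $(v_k)$ with $Av_k=\alpha_kv_k$ and $Bv_k=\beta_kv_k$ for all $k$.*

**PROOF.** We use induction on $n$, the case $n=1$ being trivial. Because $\operatorname{tr}E=\sum_k\eta_k$, subtracting an affine function from $f$ changes both sides of (2.3) by the same amount. Subtracting a supporting line at $\eta_r$, we may therefore assume that $f$ attains its minimum at $\eta_r$. It is then nondecreasing on $[\eta_r,\infty)$, and

$$\operatorname{tr}f(E)\ \ge\ f(v^\top Ev)+\operatorname{tr}f(\tilde E)\ \ge\ f(\eta_r)+\sum_{k\ne r}f(\tilde\eta_k)\ \ge\ \sum_{k=1}^n f(\eta_k).\tag{2.4}$$

The first step is Jensen's inequality $u^\top f(E)u\ge f(u^\top Eu)$, summed as $u$ runs through $v$ and an orthonormal eigenbasis of $\tilde E$. The second uses the minimality of $f(\eta_r)$ and the induction hypothesis. The third follows from (2.2).

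Suppose that $f$ is strictly convex and equality holds. The second step gives $f(v^\top Ev)=f(\eta_r)$, together with equality in (2.3) for $\tilde A,\tilde B$. The minimizer of $f$ is unique, so $v^\top Ev=\eta_r$, and by (2.1) we may take $v_r=v$. Now $v^\perp$ is invariant under $A$ and $B$. Thus $\tilde A$ and $\tilde B$ are their restrictions, with eigenvalues $\alpha_k$ and $\beta_k$, $k\ne r$, and induction supplies the other $v_k$. $\square$

We return to (1.3) and let $X\in\mathcal M$. For $1\le p<\infty$, taking $A=X$, $B=N$ and $f(x)=|x|^p$ in (2.3) gives

$$\|X-N\|_p\ge\|\hat Y-N\|_p.$$

If $p>1$, then $f$ is strictly convex, so equality yields a basis as in Theorem 2.1. Since the $\lambda_k$ are distinct, $v_k=\pm e_k$, where $e_k$ is the $k$th coordinate vector. Therefore $X=\hat Y$.

For $p=1$, take any data with $d_k>\lambda_k$ for all $k$. Then $\hat Y-N$ is positive definite, and so is $X-N$ for all $X\in\mathcal M$ near $\hat Y$. For these $X$,

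$$\|X-N\|_1=\operatorname{tr}(X-N)=\operatorname{tr}(\hat Y-N)=\|\hat Y-N\|_1,$$

so optimality is weak.

For $p=\infty$, fix $r$ with $|d_r-\lambda_r|=\|\hat Y-N\|_\infty$. Take $(A,B)=(X,N)$ if $d_r\le\lambda_r$, and $(A,B)=(N,X)$ otherwise. Then $\eta_r=-\|\hat Y-N\|_\infty$ is the smallest of the $\eta_k$, and (2.1) gives

$$\|X-N\|_\infty\ge-v^\top Ev\ge-\eta_r=\|\hat Y-N\|_\infty.$$

Equality forces $Nv=\lambda_rv$ and $Xv=d_rv$. Hence $v=\pm e_r$, and $X$ belongs to

$$\mathcal M_r=\{X\in\mathcal M: Xe_r=d_re_r\}.$$

Deleting row and column $r$ identifies $\mathcal M_r$ with an isospectral manifold in $\operatorname{Sym}(n-1)$. As the $d_k$ are distinct, $\dim\mathcal M_r=\binom{n-1}2$, whereas $\dim\mathcal M=\binom n2$.

This establishes the theorem of Bloch and Iserles in the following global form.

**THEOREM 2.2.** *Let $n\ge2$, and let each of $N$ and $Y_0$ have distinct eigenvalues. Then $\|\hat Y-N\|_p\le\|X-N\|_p$ for all $X\in\mathcal M$ and $1\le p\le\infty$. Moreover:*

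(i) *for $1<p<\infty$, equality holds only at $X=\hat Y$;*

(ii) *for $p=\infty$, equality can hold only on the submanifold $\mathcal M_r$, of codimension $n-1$;*

(iii) *for $p=1$, equality holds on a neighbourhood of $\hat Y$ in $\mathcal M$ whenever $d_k>\lambda_k$ for all $k$.*

*In particular, isospectral optimality is strong for $1<p\le\infty$ and weak for $p=1$.*

**3. Further remarks on general norms.** Nothing in this section is needed for Theorem 2.2. By the theorems of Hardy–Littlewood–Pólya and Birkhoff [1, Chapter II], the inequality $\sum_k f(\eta_k)\le\sum_k f(\theta_k)$ holds for every convex $f$ exactly when the vector $\eta$ is a convex combination of permutations of $\theta$. Thus (2.3) is a form of Lidskii's theorem.

It follows that every permutation-invariant norm on $\mathbb R^n$ is no larger at $\eta$ than at $\theta$. A unitarily invariant norm of a symmetric matrix is such a norm of its eigenvalues. Hence every unitarily invariant norm is globally optimal, as conjectured in [2, Section 4].

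This conclusion is Mirsky's inequality [13]. The discussion in [2, Section 5] applies Lidskii's theorem to the sum $(-N)+X$, whereas the sum that yields (1.3) is $N+(X-N)$.

**4. Conclusions and relationship to earlier proofs.** The statement of Theorem 2.1 is known, as are its separate ingredients. The vector $v$ comes from the usual proof of Weyl's inequalities, where it also detects equality (see [12, Lemma 6.1]). The dimension count behind (2.2) is that of Cauchy's interlacing theorem, and the first step of (2.4) is Peierls' inequality.

The closest arguments in technique are those of Wielandt [15] and Smiley [14]; see also [1, Sections III.3 and III.4]. They too compress to hyperplanes, but they estimate sums of eigenvalues over arbitrary index sets and distinguish cases according to the set. What appears to be new here is the removal of the smallest $\eta_k$, combined with the tilting of $f$ at that point. This lets the induction run directly on $\operatorname{tr}f(A-B)$, with no index sets, and carries the equality case along with it.

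The other routes to Theorem 2.2 that we know each contain stages that this argument avoids.

(1) *Matrix splitting.* Li and Mathias [9] derive Lidskii's inequalities for partial sums from Weyl's monotonicity principle, and we claim no improvement for those inequalities alone. To reach Theorem 2.2, one must still pass from partial sums to $p$th powers, make that passage strict, and determine the matrices giving equality, as in [12] and [11, Section 3.1]. Here the $p$th powers and their equality case are both read off from (2.4), without majorization.

(2) *Eigenvalue perturbation.* One can follow the eigenvalues along the segment from $N$ to $X$ [5, 7, 8], which requires analytic or nonsmooth perturbation theory. The second-order expansion in [2] also divides by $\eta_k-\eta_l$. This can vanish even when all $2n$ eigenvalues are distinct, for instance when $\lambda_k=-2k$ and $d_k=1-2k$. Section 2 differentiates no eigenvalues and covers such data without change.

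(3) *Minimization over $\mathcal M$.* For a strictly convex unitarily invariant norm, one can show that a minimizer commutes with $N$ [6, 11] and then sort its diagonal. This requires the existence of a minimizer, a variational argument on the orbit and a rearrangement step. The endpoints $p=1,\infty$ then need a limit, and strictness at $p=\infty$ needs a further argument. In Section 2, the case $p=1$ is part of the induction, and $p=\infty$ follows from (2.1), which the induction already uses.
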